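# Lifespan Memory and Worst-Case Mixing in a Queuing Model with Exact Periodic Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the lifespan distribution of a transient population affects the Gibbs sampler of Winner, Bernstein and Sheldon for an $M_t/G/\infty$ queue observed at $T$ surveys. We assume Poisson arrivals, exact counts and positive cell means, and we integrate out the individuals who are never counted. The answer depends on one number $\chi$, the largest odds ratio between birth and death intervals among individuals alive at a common survey. The relaxation time is at most $(T\chi)^{O(1)}$ for all counts, however large. For some arrival rates and counts it is at least $\sqrt\chi/5$. With equally spaced surveys and arrival rates constant between them, the worst case is therefore polynomial in $T$ if and only if the discretized lifespan distribution is geometric up to polynomial factors. Gamma and phase-type lifespans satisfy this condition. For non-exponential Weibull, Gompertz and lognormal lifespans, every reversible sampler that changes a bounded number of cells per step is superpolynomially slow in the worst case.

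## 1. Introduction

We study inference about births and deaths in a population that is seen only through periodic counts. Winner, Bernstein and Sheldon (2015), henceforth WBS, tabulate individuals by birth and death interval and resample the table with cycle and merge/split moves. An attraction of their method is that it accepts any lifespan distribution. Their experiments use exponential lifespans, as did Zonneveld (1991), and their convergence theorem concerns ergodicity.

This leaves a natural question: *for which lifespan distributions does the sampler remain fast as the number of surveys grows?* One might expect log-concavity of the lifespan density to be the right condition. It is neither necessary nor sufficient.

We answer the question for Poisson arrivals and exact counts, in the worst case over arrival rates and data. Theorem 1 bounds the relaxation time above and below in terms of the *memory* $\chi$ of the lifespan distribution. The upper bound holds for every survey schedule and does not involve the population size. It allows arbitrarily strong memory at polynomial cost. Theorem 2 gives a necessary and sufficient condition for equally spaced surveys. Theorem 3 shows that, for several standard mortality laws that fail the condition, no Markov basis of bounded degree repairs the sampler.

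## 2. Related Work

The sampler is a heat-bath walk on a Markov basis (Diaconis & Sturmfels, 1998). Stanley and Windisch (2016) analyze such walks for uniform distributions in fixed dimension. Kortchemski et al. (2026) prove cutoff for a switch chain on tables whose shape and proportions stay fixed as the population grows. Duan et al. (2026) describe the limit shape and fluctuations of Poisson tables. In growing dimension, polynomial bounds for local moves are known for uniform matchings in monotone graphs (Dyer et al., 2017) and uniform binary matrices (Fu et al., 2026). In our setting the dimension grows, the weights are nonuniform, and cell counts can lie on arbitrarily different scales.

Other algorithms are available. Winner and Sheldon (2016) perform exact inference when survival is Markovian. OpenAI (2026) sample uniform contingency tables with binary-encoded margins. Chen and Liu (2026, Corollary C.22) approximately count integer flows with tabulated log-concave weights. Their result covers our posterior for every lifespan distribution, using a different chain and time polynomial in the counts. Our lower bounds thus concern local samplers and are not hardness results.

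Our paths use the two-copy encoding of Jerrum and Sinclair (1989) and random pairings as in McQuillan (2013). Using the mountain climbing theorem to build such paths is due to Bhatnagar et al. (2008) and Dyer et al. (2017). The sweep in Lemma 4 resembles tensor-train approximation (Oseledets, 2011). The Gaussian inequality in Lemma 7 is of the type proved by Ascolani et al. (2024), and our argument for it follows the analysis of the proximal sampler (Chen et al., 2022).

## 3. Generative Model

We use the Poisson model of WBS (Section 4.5). Surveys at times $t_1<\dots<t_T$, with $T\ge2$, cut time into intervals $I_0,\dots,I_T$. The numbers $q(i,j)$ of individuals born in $I_i$ and dying in $I_j$ are independent Poisson variables. Their means $w(i,j)$ are assumed finite and positive. We observe
$$y=Aq,\qquad (Aq)_k=\sum_{i<k\le j}q(i,j).$$

The diagonal entries are independent of $y$ and of the other entries, so we integrate them out. A *cell* is a pair $e=(i,j)$ with $i<j$, and $[i,j]$ is its unit vector. There are at most $T^2$ cells. A *table* is a nonnegative integer vector on the cells, and a *state* is a table with $Aq=y$. The posterior on states is
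$$\pi(q)=\frac1{\mathcal Z}\prod_e\frac{w_e^{q_e}}{q_e!}.$$
We extend this formula to all tables, and put $\pi=0$ on vectors with a negative entry.

The set $\mathcal M$ consists of fewer than $T^4$ moves:

- **cycle moves** $[i,j]+[i',j']-[i,j']-[i',j]$ for $i<i'<j<j'$;
- **merge/split moves** $[i,j]+[j,k]-[i,k]$ for $i<j<k$.

The *collapsed sampler* chooses $z\in\mathcal M$ uniformly and resamples $q$ from $\pi$ on the *line* $q+\mathbb Zz$. The *original sampler* keeps the diagonal. In it, a merge at $j$ also adds one to $q(j,j)$, and further moves resample single diagonal entries.

Let $P_z$ denote conditional expectation given the $z$-line. For a function $f$ on states, put
$$\varepsilon=\sum_{z\in\mathcal M}(f-P_zf)^2,\qquad \mathcal E=\mathbb E_\pi\varepsilon .$$
The relaxation time $t_{\rm rel}$, or inverse spectral gap, is the least $t\ge1$ such that $\operatorname{Var}_\pi f\le t\,\mathcal E/|\mathcal M|$ for all $f$.

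Cells $(i,j)$ and $(i',j')$ *overlap* if $\max(i,i')<\min(j,j')$. Their *cross cells* are $(i,j')$ and $(i',j)$. The **memory** is
$$\chi=\max_{\text{overlapping}}\frac{w(i,j)\,w(i',j')}{w(i,j')\,w(i',j)}\ \ge 1 .$$
Multiplying the arrival rate on an interval by a constant scales a row of $w$ and preserves $\chi$. Exponential lifespans give $\chi=1$ for every schedule and arrival intensity.

## 4. Mixing

**Theorem 1.** *There is an absolute constant $C$ such that the collapsed sampler satisfies the following for every $T\ge2$ and every positive $w$.*

*(a) For all counts $y$, $\ t_{\rm rel}\le(T\chi)^C$.*

*(b) After a suitable positive rescaling of the rows of $w$, some $y\in\{0,1\}^T$ has $t_{\rm rel}\ge\sqrt\chi/5$.*

A posterior mode has probability at least $(1+\|y\|_\infty)^{-T^2}$. Started there, the sampler therefore mixes in $(T\chi)^{O(1)}\log(2+\|y\|_\infty)$ steps.

We prepare for the proof with eight lemmas. They confine the problem to a ball, treat its small and large cells separately, and join two posterior samples by a short random path.

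In this section $O(\cdot)$ hides absolute constants, and $\lesssim$ hides factors $(T\chi)^{O(1)}$. Two states on a common line satisfy $(f(x)-f(x'))^2\le2\varepsilon(x)+2\varepsilon(x')$. So if $n\lesssim1$ and consecutive states among $x_0,\dots,x_n$ share a line, then
$$\min_s\pi(x_s)\cdot(f(x_0)-f(x_n))^2\lesssim\sum_s\pi(x_s)\varepsilon(x_s).\tag{1}$$

### 4.1. Moves and Chords

View cells as edges of the complete graph on $\{0,\dots,T\}$. For a walk $\omega$, the vector $\langle\omega\rangle$ adds $[i,j]$ for each rightward step $i\to j$ and subtracts it for each leftward step $j\to i$. The kernel of $A$ consists of the circulations. Every move is a simple cycle, and every triangle is a move. We identify moves that differ only in sign.

A *tilt* of $w$ is a vector $w(i,j)\theta_j/\theta_i$ with $\theta>0$. Every tilt defines the same posterior on states.

**Lemma 1.** *We can write $w(i,j)=a_ib_jh(i,j)$ with $1\le h\le\chi$.*

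*Proof.* These are difference constraints on $\log a_i$ and $-\log b_j$. They are feasible if, along every cycle through $k$ rows and $k$ columns, the alternating sum of $\log w$ is at most $k\log\chi$ in absolute value. The smallest row of such a cycle forms a cell with each of its columns. Subtracting that row writes the sum as $k-1$ log odds ratios. □

**Lemma 2.** *A simple cycle that is not a move has two vertex-disjoint overlapping edges whose cross cells are both chords. For any tilt $\mu$, every simple cycle $\zeta$ is a signed sum of at most $T$ moves whose cells have $\mu_e\ge\chi^{-1}\min_\zeta\mu$.*

*Proof.* Let $v$ be the smallest vertex, with neighbors $p<u$. Let $p'\ne u$ be the other neighbor of $p$. If $p'>p$, take $(v,u)$ and $(p,p')$.

Otherwise let $p''$ be the other neighbor of $p'$. If $p''=u$, the cycle is a cycle move, which is excluded. If $p''<p'$, take $(v,p)$ and $(p'',p')$. In the remaining case take $(v,u)$ and $(p',p'')$.

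For the second claim, note that $\mu/h$ has product form. Hence one of the two chords has $\mu/h$ at least the minimum of $\mu/h$ on the cycle. Split along that chord and induct. A cycle of length $\ell\le T+1$ yields at most $\ell-2$ moves. □

### 4.2. Balanced States

Put $D=5T$. A state $q$ is *balanced for $z$* if there are $u_e>0$ with $|u_e-\sqrt{q_e}|\le D$ on the support of $z$ and $\prod_e(u_e^2/w_e)^{z_e}=1$. Let $G$ be the set of states balanced for every move. Let $X,Y$ be independent samples from $\pi$.

**Lemma 3.** *We have $\pi(G)\ge3/4$ and*
$$\operatorname{Var}_\pi f\le2\,\mathbb E\big[(f(X)-f(Y))^2;\,X,Y\in G\big]+4\mathcal E .$$

*Proof.* If $q$ is unbalanced for $z$, then by continuity, for one choice of the sign of $z$,
$$\prod_{z_e=1}\frac{(\sqrt{q_e}-D)_+^2}{w_e}\ \ge\prod_{z_e=-1}\frac{(\sqrt{q_e}+D)^2}{w_e}.\tag{2}$$
On a line, the states satisfying (2) form a final segment. Let $q$ be the first of them. Put $L_e=\sqrt{q_e}$ where $z_e=1$ and $L_e=\sqrt{q_e}+D$ where $z_e=-1$. Put $L=\min L_e\ge D$ and $\ell=\lfloor LD/2\rfloor$. On cells of the two kinds, respectively, $q_e>\ell$ with
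$$\frac{(L_e-D)^2}{q_e-\ell}\le1-\frac D{2L_e},\qquad\text{and}\qquad \frac{q_e+\ell}{L_e^2}\le1-\frac D{2L_e}.$$
With (2), these give $\pi(x+z)/\pi(x)\le1-D/(2L)$ for every state $x$ on the line from $q-\ell z$ onward. Shifting the segment back by $\ell$ shows that its conditional probability is at most $e^{-D^2/8}$. So on every line the unbalanced states have probability at most $\eta=2e^{-D^2/8}$, and $\eta|\mathcal M|\le1/4$.

Add a constant to $f$ so that $\mathbb E[f;G]=0$. Using $f^2\le2(f-P_zf)^2+2(P_zf)^2$ on the states unbalanced for $z$ gives
$$\mathbb E[f^2;G^c]\le2\mathcal E+\tfrac12\mathbb Ef^2 .$$
Thus $\mathbb Ef^2\le2\mathbb E[f^2;G]+4\mathcal E$. The two-copy expectation in the lemma equals $2\pi(G)\mathbb E[f^2;G]$, which finishes the proof. □

**Lemma 4.** *There are a tilt $\mu$ and a radius $1\le R_0\lesssim1$ with $G\subseteq B(R_0)$, where*
$$B(R)=\{x:\ |x_e-\mu_e|\le R\sqrt{1+\mu_e}\ \text{ for all }e\}.$$

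*Proof.* *Each balanced state is near a tilt.* Let $q\in G$ and $v=\sqrt{q/h}$. On the support of any move, $v$ is within $D$ of a positive $u$ satisfying the corresponding relation
$$u(i,j)u(i',j')=u(i,j')u(i',j)\quad\text{or}\quad u(i,k)u(k,j)=\sqrt{a_kb_k}\,u(i,j).$$
Let $m_k=v(i_k,j_k)$ be the largest entry of the block $\{i<k\le j\}$, and put $V_k(i)=v(i,j_k)\le m_k$. Throughout the block,
$$v(i,j)=V_k(i)\,v(i_k,j)/m_k+O(D).\tag{3}$$
This is trivial if $i=i_k$, $j=j_k$ or $m_k\le D$, reading $0/0$ as $0$. Otherwise it follows from the first relation.

Let $k<T$. Applying (3) in block $k+1$ shows that $m_k=\max\{v(i_k,k),v(i_k,j_{k+1})\}+O(D)$. The triangle $i_k<k<j_{k+1}$ supplies positive numbers $c,r,s$ with $cr=\sqrt{a_kb_k}\,s$. They lie within $D$ of $v(i_k,k)$, $v(k,j_{k+1})$ and $v(i_k,j_{k+1})$, respectively. Set
$$c_k=\frac c{\max(c,s)},\qquad s_k=\frac s{\max(c,s)},\qquad r_k=r .$$
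By (3), for $i<k$,
$$v(i,k)=c_kV_k(i)+O(D),\qquad V_{k+1}(i)=s_kV_k(i)+O(D).$$
Also $V_{k+1}(k)=r_k+O(D)$. Put $c_T=1$ and $r_0=V_1(0)+D$. Since $c_k,s_k\le1$, the errors only add, and
$$v(i,j)=u(i,j)+O(TD),\qquad u(i,j):=r_is_{i+1}\cdots s_{j-1}c_j .$$
This $u$ satisfies every triangle relation exactly, so $\nu=hu^2$ is a tilt. We have $\|\sqrt q-\sqrt\nu\|_\infty\le D_1$, where $D_1=O(TD\sqrt\chi)$.

*Balanced states are near each other.* Let $q,q'\in G$ have tilts $\nu,\nu'$. Put $n_g=\sqrt{q_g}+\sqrt{q'_g}$ for each cell $g$. Suppose that $\Delta=\max_g|\sqrt{q_g}-\sqrt{q'_g}|$ is attained at $e$ and is at least $4T^2D_1$.

Decompose $q-q'$ into at most $T^2$ multiples of simple cycles that agree with it in sign. One cycle $\zeta$ through $e$ has multiplicity at least $\Delta n_e/T^2$. Every cell $g$ of $\zeta$ then has $n_g\ge n_e/T^2\ge4D_1$.

As $\nu$ and $\nu'$ are tilts, $\prod_g(\nu'_g/\nu_g)^{\zeta_g/2}=1$. Let $\ell_g<L_g$ be the two numbers $\sqrt{q_g},\sqrt{q'_g}$. The factor at $g$ is at most
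$$\frac{\ell_g+D_1}{L_g-D_1}\le e^{8D_1/n_g}\le e^{8T^2D_1/n_e}.$$
The factor at $e$ is at most $e^{-(\Delta-2D_1)/n_e}$. Hence $\Delta\le2D_1+8T^3D_1$.

Take $\mu$ to be the tilt of any one state in $G$. Then $\|\sqrt q-\sqrt\mu\|_\infty\lesssim1$ on $G$, which gives the claim. □

### 4.3. Light and Heavy Cells

Fix a large absolute constant $C_0$ and put
$$R=C_0T^2R_0,\qquad \tau=(C_0T\chi R)^{20}.$$
A cell is *heavy* if $\mu_e\ge\tau$ and *light* otherwise. In $B(2R)$, light entries are at most $2\tau$, and heavy entries are $\mu_e(1\pm T^{-2})$. A *slice* is a class of states with the same light entries. Fix a spanning forest of the heavy cells with maximum $\mu$-weight.

**Lemma 5.** *Let $x_1,x_2,x_1',x_2'\in B(2R)$ be tables. Suppose each $x_s'-x_s$ has entries $O(1)$ and is nonzero on $O(1)$ light cells. Suppose $x_1'+x_2'-x_1-x_2$ is zero, or is a signed cycle move whose positive cells are light. Then $\pi(x_1')\pi(x_2')\gtrsim\pi(x_1)\pi(x_2)$.*

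*Proof.* The powers of $w$ contribute a ratio of at least $1/\chi$. The light factorials contribute at least $\tau^{-O(1)}$. The total in a heavy cell does not increase, so its factorials contribute at least $(1-T^{-2})^{O(1)}$. There are at most $T^2$ heavy cells. □

**Lemma 6.** *If $\zeta$ is an integer circulation with $\|\zeta\|_1=O(1)$, then*
$$\sum_{\text{states }x\in B(R)}\min\{\pi(x),\pi(x+\zeta)\}\,(f(x)-f(x+\zeta))^2\lesssim\mathcal E .$$

*Proof.* We join states $x$ and $x+\zeta$ by $O(1)$ unit moves, through states of probability $\gtrsim\min\{\pi(x),\pi(x+\zeta)\}$. The lemma then follows from (1), because a state is within distance $O(1)$ of only $T^{O(1)}$ starting points.

Use induction on $\|\zeta\|_1$. If $\zeta$ is not a move, it suffices to find two states that are strictly closer to both endpoints and satisfy the hypothesis of Lemma 5 with the pair $(x,x+\zeta)$. One of the two then has the required probability.

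If $\zeta$ is not a simple cycle, write $\zeta=\zeta_1+\zeta_2$ with nonzero circulations agreeing with $\zeta$ in sign. Use $x+\zeta_1$ and $x+\zeta_2$.

Otherwise take the edges $(i,j),(i',j')$ from Lemma 2. If a cross cell is heavy, split $\zeta=\zeta_1+\zeta_2$ along it. Again $x+\zeta_1$ and $x+\zeta_2$ are states.

If both cross cells are light, let $\zeta_1$ step from $i$ to $j'$ and return along $\zeta$. Let $\zeta_2$ step from $i'$ to $j$ and return along $\zeta$. Both chords are traversed rightward, so $x+\zeta_1$ and $x+\zeta_2$ are states. The two return paths together cover each of the other edges of $\zeta$ once, and
$$\zeta_1+\zeta_2=\zeta+[i,j']+[i',j]-[i,j]-[i',j'] .$$
Lemma 5 applies in each case. □

**Lemma 7.** *There is a function $F$, constant on slices, with $\mathbb E_\pi[(f-F)^2;B(R)]\lesssim\mathcal E$.*

*Proof.* *Coordinates.* The entries on heavy cells $e$ outside the forest are coordinates for a slice. Changing $x_e$ moves along its fundamental cycle $\zeta_e$, all of whose cells have $\mu\ge\mu_e$.

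For a slice meeting $B(R)$, let $K$ be the box of integer points with $|x_e-\mu_e|\le2R\sqrt{\mu_e}$ in these coordinates. It contains the part of the slice in $B(R)$. The box and the unit cubes around its points lie in $B(6T^2R)$. In particular its points are states. Let $F$ be the $\pi$-mean of $f$ on $K$.

Suppose $\mu_g\ge\tau/\chi$ and $|x_g-\mu_g|\le7T^2R\sqrt{1+\mu_g}$. A unit change in $x_g$ changes $\log(\mu_g^{x_g}/x_g!)$ by $O(T^2R/\sqrt{\mu_g})$. Moreover,
$$\log\frac{\mu_g^{x_g}}{x_g!}=\text{const}-\frac{(x_g-\mu_g)^2}{2\mu_g}+O\Big(\frac{(T^2R)^3}{\sqrt{\mu_g}}\Big).$$
Spread $\pi|_K$ uniformly over the unit cubes. By the choice of $\tau$, the resulting density is within a constant factor of a Gaussian restricted to a box. In the coordinates $t_e=x_e/\sqrt{\mu_e}$, its precision matrix $H$ satisfies $I\preceq H\preceq\Lambda I$ with $\Lambda=1+T^3$.

*A Gaussian inequality.* For such a restricted Gaussian,
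$$\operatorname{Var}f\le(1+4\Lambda)\sum_e\mathbb E\operatorname{Var}(f\mid t_{-e}).\tag{4}$$
We use the following form of the Brascamp–Lieb (1976) inequality: a Gaussian of precision at least $cI$, restricted to a convex set, has Poincaré constant and covariance norm at most $1/c$.

Put $Q=2\Lambda I-H$ and $t'=t+N(0,Q^{-1})$. Then $t'$ has Poincaré constant at most $2$. Given $t'$, the coordinates of $t$ are independent, with covariance at most $I/(2\Lambda)$. Therefore
$$|\nabla\mathbb E[f\mid t']|^2=|Q\operatorname{Cov}(t,f\mid t')|^2\le2\Lambda\operatorname{Var}(f\mid t').$$
This gives $\operatorname{Var}f\le(1+4\Lambda)\mathbb E\operatorname{Var}(f\mid t')$. The Efron–Stein inequality given $t'$, followed by the law of total variance, proves (4).

A bounded change of density affects (4) only by a constant factor. It thus remains to bound $\sum_J\pi(J)\operatorname{Var}_Jf$ for fixed $e$, where $J$ ranges over the maximal segments parallel to $\zeta_e$ in all the boxes.

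*Simulating a long cycle.* Put $\sigma=\sqrt{\mu_e}$. Each $J$ has between $\sigma$ and $5R\sigma$ points, and $\log\pi$ changes by $O(T^3R/\sigma)$ between neighbors. So $\max_J\pi\lesssim\pi(J)/\sigma$, and
$$\pi(J)\operatorname{Var}_Jf\lesssim\frac1\sigma\sum_{1\le\delta\le5R\sigma}\ \sum_{x,\,x+\delta\zeta_e\in J}\min\{\pi(x),\pi(x+\delta\zeta_e)\}\,(f(x)-f(x+\delta\zeta_e))^2 .$$
Fix $\delta$ and split it into $\lesssim1$ positive integers $\delta'\le\sigma/(T^3R\chi)$. Perform each displacement $\delta'\zeta_e$ with the moves of Lemma 2, each multiplied by $\delta'$.

These moves use cells with $\mu\ge\sigma^2/\chi$. During one displacement we therefore stay in $B(7T^2R)$ and change $\log\pi$ by $O(1)$. The endpoints of the displacements lie on $J$, where $\pi$ is log-concave. Hence all states on the path have probability $\gtrsim\min\{\pi(x),\pi(x+\delta\zeta_e)\}$.

The $s$th state on the path is $x$ plus a vector independent of $x$. Summing (1) over $x$ and $J$ thus gives $\lesssim\mathcal E$ for each $\delta$. □

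### 4.4. Random Paths

**Lemma 8.** *Using extra randomness, one can define an event $\mathcal G\subseteq\{X,Y\in G\}$ with $\Pr(\mathcal G\mid X,Y)\ge1/2$ whenever $X,Y\in G$. For a deterministic $n\lesssim1$, there are on $\mathcal G$ states $X=Z_0,\dots,Z_n=Y$ in $B(R)$ such that:*

*(i) consecutive states share a slice or are at $\ell_1$ distance $O(1)$;*

*(ii) $\Pr(\mathcal G,Z_s=x)\lesssim\pi(x)$ for all $s$ and $x$.*

*Proof.* *Trails.* Put $S=X+Y$ and take $S_e$ labeled copies of each edge $e$. Direct a uniformly chosen $X_e$ of them rightward and the rest leftward. Every vertex $v$ then has equal indegree and outdegree, say $d_v$. Give the arcs independent uniform stamps in $[0,1]$. Also order them by their labels, with light arcs first.

Take the first unpicked arc $a$ and stand at its head. Repeatedly pick and follow the unpicked outgoing arc with the smallest stamp, until $a$ itself is picked. This produces a closed trail. Repeat until all arcs are picked.

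The trails pair incoming with outgoing arcs at each vertex. These pairings determine the order of the stamps at each vertex, so all $\prod_vd_v!$ systems of pairings are equally likely. An *outcome*, consisting of $S$, the orientation and the pairings, thus has probability
$$\frac{\prod_ew_e^{S_e}/S_e!}{\mathcal Z^2\prod_vd_v!}.\tag{5}$$

Let $\gamma_1,\dots,\gamma_m$ be the trails containing light arcs, in order. Put $X_t=X-\sum_{u\le t}\langle\gamma_u\rangle$ and $Y_t=S-X_t$. Then $X_m$ and $Y$ share a slice. If $X,Y\in G$, there are $\lesssim1$ light arcs.

*Staying in the ball.* Let $n_{uv}$ be the number of arcs $u\to v$. Define $\mathcal G$ as the event that $X,Y\in G$ and, for all $u,v$ and $\theta\in[0,1]$, the number of arcs $u\to v$ with stamp at most $\theta$ is within $T\sqrt{n_{uv}}$ of $\theta n_{uv}$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the condition on each ordered pair fails with probability at most $2e^{-2T^2}$. This gives the required probability.

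Work on $\mathcal G$. At any stage of the picking, let $\xi$ be the signed vector of picked arcs. Let $\theta_u$ be the largest stamp picked at $u$, or $0$ if there is none. Then
$$\xi(i,j)=(\theta_i-\theta_j)\mu(i,j)+O\big(TR_0\sqrt{1+\mu(i,j)}\big).$$
The picked arcs form closed trails and one walk. So $\sum\xi(i,j)(\theta_i-\theta_j)$ telescopes to a number in $[-1,1]$. Writing $\Theta^2=\sum\mu(i,j)(\theta_i-\theta_j)^2$, we get
$$\Theta^2\le1+O(TR_0)(T^2+T\Theta).$$
Thus $\Theta=O(T^2R_0)$ and $|\xi_e|=O(T^2R_0)\sqrt{1+\mu_e}$.

Reversing $\gamma_1,\dots,\gamma_{t-1}$ and a segment of $\gamma_t$ changes $X$ by a signed sum of at most three vectors $\xi$. The resulting table and its complement in $S$ therefore lie in $B(R/2)$. Every vector used below as a path state or its partner is within $O(1)$ per cell of such a table, so it lies in $B(R)$.

*Climbing from $X_{t-1}$ to $X_t$.* In $\gamma_t$, replace each maximal run of heavy arcs by the forest path with the same endpoints. The resulting closed walk $\hat\gamma$ has length $\lesssim1$. Cut it at one visit to its smallest vertex and one visit to its largest. This gives two routes from the former to the latter.

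The mountain climbing theorem (Goodman et al., 1989) states that two piecewise linear maps $[0,1]\to[0,1]$ fixing $0$ and $1$ become equal after precomposition with suitable maps of the same kind. So two climbers can travel the two routes, with backtracking, while always at equal heights.

Record the pairs of steps $(a,a')$ that they occupy, where $a$ is on the route entering the smallest vertex. The cells $(i,j)$ of $a$ and $(i',j')$ of $a'$ overlap. From one pair to the next, each climber moves by at most one step. Deleting loops leaves $\lesssim1$ pairs.

Let $\omega$ be the part of $\hat\gamma$ strictly after $a$ and before $a'$. It is empty for the first pair, and is all of $\hat\gamma$ except $a,a'$ for the last. Let $\omega^\circ$ be the segment of $\gamma_t$ from the first to the last light arc of $\omega$. It is empty if $\omega$ has no light arc. Then
$$\langle\omega\rangle=\langle\omega^\circ\rangle+\rho+\kappa,$$
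where $\rho$ is the vector of at most two forest paths and $\kappa$ is a circulation on heavy cells. Define the *base pair*
$$W=X_{t-1}-\langle\omega^\circ\rangle,\qquad W'=S-W .$$

Obtain $U$ from $W-\rho$ by removing one unit for each of $a,a'$ that points right. Obtain $U'$ from $W'+\rho$ by removing one unit for each that points left. Whatever the two directions, $U$ equals $X_{t-1}+\kappa$ minus the vector of a walk from $i$ to $j'$. Also $U+U'=S-[i,j]-[i',j']$. Hence $U+[i,j']$ and $U'+[i',j]$ both have counts $y$. Define $(Z,Z')$ by the first applicable rule:

- If $(i,j')$ is heavy, put $Z=U+[i,j']$ and $Z'=S-Z$.
- If $(i',j)$ is heavy, put $Z'=U'+[i',j]$ and $Z=S-Z'$.
- Otherwise put $Z=U+[i,j']$ and $Z'=U'+[i',j]$.

A light step $a$ or $a'$ is an actual unreversed arc, so its unit is available for removal. Heavy entries are positive in $B(R)$. Thus $Z$ and $Z'$ are states, and Lemma 5 applies to $(W,W')$ and $(Z,Z')$.

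Put $(X_{t-1},Y_{t-1})$ at the start of this list of pairs and $(X_t,Y_t)$ at the end, each as its own base pair. Up to errors of $\ell_1$ norm $O(1)$, every pair in the list has the form
$$(X_{t-1}-\langle\omega\rangle+\kappa,\ \ Y_{t-1}+\langle\omega\rangle-\kappa).$$
For the first pair take $\omega$ empty and $\kappa=0$. For the last take $\omega=\hat\gamma$ and $\kappa=\langle\hat\gamma\rangle-\langle\gamma_t\rangle$.

Between consecutive pairs, indexed $1$ and $2$, insert
$$(Z_2-\kappa_2+\kappa_1,\ \ Z_2'+\kappa_2-\kappa_1).$$
This pair is within $\ell_1$ distance $O(1)$ of pair $1$. It has the same light entries and the same sum as pair $2$. So it consists of states, and Lemma 5 applies to it with the base pair of pair $1$.

Concatenate the first components over $t$, and pad with copies of $Y$. This gives (i).

*Counting.* We claim that, for all tables $x,x'$,
$$\Pr\big(\mathcal G,\ (x,x')\text{ occurs as a base pair}\big)\lesssim\pi(x)\pi(x').\tag{6}$$
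Here $S=x+x'$. Encode an outcome by the following data.

1. The index of the trail and the first and last arcs of $\omega^\circ$, if it is nonempty. These arcs are light, so there are $\lesssim1$ choices.
2. The orientation after all reversals. There are $\prod_e\binom{S_e}{x_e}$ choices.
3. The unoriented pairings of arc ends. Toggle the directions of the two outer ends of $\omega^\circ$. The pairings then match incoming with outgoing ends at every vertex, so there are at most $\prod_vd_v!$ choices.

The pairings determine the unoriented trails and their order. The other data identify the reversed arcs, so the outcome can be recovered. Multiplying the number of encodings by (5) proves (6).

Each pair in the sequence differs from its base pair by one of $T^{O(1)}$ offsets, since a forest path is determined by its endpoints. By (6) and Lemma 5, the probability that $\mathcal G$ holds and $(x,x')$ occurs in the sequence is $\lesssim\pi(x)\pi(x')$. Summing over states $x'$ gives (ii). □

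### 4.5. Proof of Theorem 1

(a) By Lemmas 3 and 8,
$$\operatorname{Var}_\pi f\le4\mathcal E+4n\sum_s\mathbb E\big[(f(Z_s)-f(Z_{s+1}))^2;\mathcal G\big].$$
For steps within a slice, subtract the common value of $F$ and apply Lemma 8(ii) and Lemma 7. For the other steps there are $T^{O(1)}$ possible differences $\zeta$. By Lemma 8(ii),
$$\Pr(\mathcal G,Z_s=x,Z_{s+1}=x+\zeta)\lesssim\min\{\pi(x),\pi(x+\zeta)\},$$
so Lemma 6 applies. Hence $\operatorname{Var}_\pi f\lesssim\mathcal E$.

(b) Suppose two states have weight $1$, no transition joins them, and all other states have total weight at most $\delta$. Testing a reversible chain on the indicator of one of the two gives
$$t_{\rm rel}\ge1/(2\delta).\tag{7}$$

We may assume $\chi>1$. Choose $i<i'<j<j'$ whose odds ratio is $\chi^{\pm1}$. Let $y_k=1$ for $i<k\le j'$ and $y_k=0$ otherwise. States are increasing paths from $i$ to $j'$, and a move adds or removes one intermediate vertex. Scaling row $v$ scales the weights of the paths through $v$.

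The four paths with intermediate sets $\emptyset$, $\{i'\}$, $\{j\}$ and $\{i',j\}$ form a square whose odds ratio is $\chi^{\pm1}$. Scale rows $i'$ and $j$ so that two opposite corners have weight $1$ and the other two have weight $\chi^{-1/2}$. Scale down the other intermediate rows until the remaining states have total weight at most $\chi^{-1/2}/2$. Now apply (7). □

## 5. Lifespan Distributions

We now fix the lifespan distribution and let $T$ grow, so constants may depend on that distribution. Let $t_k=k$, and let arrivals occur at rate $\lambda_i>0$ on $[i,i+1)$ for $0\le i\le T$. Let $g(d)$ be the probability that an individual born uniformly in $[0,1)$ dies in $[d,d+1)$. Assume $g(d)>0$ for all $d\ge0$. Then
$$w(i,j)=\lambda_ig(j-i)\quad(j<T),\qquad w(i,T)=\lambda_i\sum_{d\ge T-i}g(d).$$

**Theorem 2.** *In this setting the following are equivalent.*

*(i) The collapsed sampler has $t_{\rm rel}\le T^{O(1)}$, uniformly in $\lambda$ and $y$.*

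*(ii) The original sampler has $t_{\rm rel}\le(T+\|y\|_\infty)^{O(1)}$, uniformly in $\lambda$ and $y$.*

*(iii) There are $c,K\ge0$ with $(d+2)^{-K}\le e^{cd}g(d)\le(d+2)^K$ for all $d\ge0$.*

Condition (iii) holds for gamma, phase-type, inverse Gaussian, log-logistic and Lomax lifespans. It fails for the distributions in Theorem 3, several of which are log-concave.

*Proof.* Under (iii), the tail sums of $g$ obey bounds of the same form. For $c>0$ this follows by summing, and for $c=0$ the tail sums lie between $g(d)$ and $1$. Hence $\chi\le T^{O(1)}$, and Theorem 1(a) gives (i). The supplementary material derives (ii).

Conversely, assume (i) or (ii). The construction for Theorem 1(b) works with any chosen odds ratio. It applies to both samplers, because its test function ignores the diagonal. Use the indices $(0,s,m,m+s)$ with $T=m+s+1$. For $\phi=\log g$ we obtain
$$|\phi(m+s)-2\phi(m)+\phi(m-s)|\le K'\log(m+s)\qquad(1\le s<m).$$
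Let $\ell_n$ be the affine function agreeing with $\phi$ at $1$ and $n$, and let $c_n$ be its slope. Choose $m$ maximizing $|\phi-\ell_n|$ on $[1,n]$, and let $s$ be its distance to the nearer endpoint. The second difference above is at least this maximum. So $|\phi-\ell_n|\le K'\log n$ on $[1,n]$.

It follows that $|c_{n'}-c_n|=O(n^{-1}\log n)$ for $n\le n'\le2n$. Summing over doublings gives $c_n=-c+O(n^{-1}\log n)$ for some $c$. Thus $\phi(n)=-cn+O(\log n)$, and $c\ge0$ because $g\le1$. □

**Theorem 3.** *In the same setting, fix $r$ and a lifespan distribution from the table below. For all large $T$ there are positive arrival rates and counts $y\in\{0,1\}^T$ such that every $\pi$-reversible chain changing at most $r$ cells per step satisfies the stated bound.*

| Lifespan | Lower bound on $t_{\rm rel}$ |
|---|---|
| Lognormal | $\exp(\Omega(\log^2T))$ |
| Weibull with shape $\beta\ne1$ | $\exp(\Omega(T^\beta))$ |
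| Normal, conditioned to be positive | $\exp(\Omega(T^2))$ |
| Gompertz | $\exp(\exp(\Omega(T)))$ |

*Proof.* Assume $r\ge2$. We take $y=1$ on an initial range of surveys, ending before $T$, and $y=0$ afterward. States are then paths. We choose $r$ allowed intermediate vertices and make the other intermediate rates so small that paths through them are negligible. By (7), it suffices to find two dominant paths of equal weight that differ in $r+2$ cells.

*Weibull with $\beta>1$, normal and Gompertz.* Put $m=\lfloor T/(r+2)\rfloor$. Let paths run from $0$ to $(r+1)m$, with allowed vertices $m,2m,\dots,rm$. Put
$$\psi(k)=\log g(km),\qquad M=\psi(2)-\tfrac12(\psi(1)+\psi(3)).$$
In the three cases, $-\log g(d)$ is asymptotic to a positive multiple of $d^\beta$, $d^2$ and $e^{bd}$ for some $b>0$. So $M$ has order $m^\beta$, $m^2$ and $e^{3bm}$, respectively.

Let $\ell$ be the line through $(2,\psi(2))$ with slope $(\psi(3)-\psi(1))/2$. Then $\psi-\ell$ equals $-M$ at $1$ and $3$. For large $m$ it is at most $-M$ at $4,\dots,r+1$.

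Give each allowed vertex the rate $e^{-\ell(0)}$. All paths have the same total length, so a path has weight proportional to the product of $e^{\psi(k)-\ell(k)}$ over its edges, where $km$ is the edge length. Now multiply the rates at $m$ and $rm$ by $e^M$, and charge these factors to the edges $(0,m)$ and $(rm,(r+1)m)$.

These two edges and the edges of length $2m$ have weight $1$. They form exactly two paths, which differ in $r+2$ cells. Every other allowed path has weight at most $e^{-M}$, and there are fewer than $2^r$ of them.

*Weibull with $\beta<1$ and lognormal.* Here $g(d+1)/g(d)\to1$. Put $n=\lfloor(T-r-2)/2\rfloor$. Let paths run from $0$ to $2n+r+1$, and allow the vertices $n+1,\dots,n+r$ at a common rate $\lambda$.

Up to a common factor, the direct path has weight of order $g(2n)$. A path through $k\ge1$ allowed vertices has weight of order $g(n)^2\lambda^k$. Choose $\lambda$, of order $(g(2n)/g(n)^2)^{1/r}$, so that the direct path ties with the path through all $r$ vertices. These two differ in $r+2$ cells, and the other allowed paths have relative weight $O(1/\lambda)$. Finally, $\log\lambda$ has order $T^\beta$ in the Weibull case and $\log^2T$ in the lognormal case. □

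## 6. Conclusion

With Poisson arrivals and exact counts, the memory of the lifespan distribution determines the worst-case relaxation time of the collapsed WBS sampler, up to polynomial losses in $T$ and $\chi$. For equally spaced surveys this identifies exactly the lifespan distributions that give polynomial bounds.

The exponent in the upper bound is large, and we have not optimized it. The lower bounds use adversarial arrival rates and counts, and do not show slow mixing on typical data. We have not treated imperfect detection or a fixed total population.

## References

Ascolani, F., Lavenant, H., and Zanella, G. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.

Bhatnagar, N., Randall, D., Vazirani, V., and Vigoda, E. Random bichromatic matchings. *Algorithmica*, 50, 2008.

Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

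Chen, X. and Liu, K. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

Diaconis, P. and Sturmfels, B. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, 26, 1998.

Duan, D., Lyu, H., and Powell, W. Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616, 2026.

Dyer, M., Jerrum, M., and Müller, H. On the switch Markov chain for perfect matchings. *Journal of the ACM*, 64, 2017.

Fu, W., Qin, Q., and Wang, G. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636, 2026.

Goodman, J. E., Pach, J., and Yap, C. K. Mountain climbing, ladder moving, and the ring-width of a polygon. *American Mathematical Monthly*, 96, 1989.

Jerrum, M. and Sinclair, A. Approximating the permanent. *SIAM Journal on Computing*, 18, 1989.

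Kortchemski, A., Bušić, A., and Massoulié, L. Macroscopic cutoff for a constrained switch chain. arXiv:2612.19353, 2026.

Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

McQuillan, C. Approximating Holant problems by winding. arXiv:1301.2880, 2013.

OpenAI. Exact uniform sampling of contingency tables with arbitrary margins. Preprint, github.com/openai/math, 2026.

Oseledets, I. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33, 2011.

Stanley, C. and Windisch, T. Heat-bath random walks with Markov bases. arXiv:1605.08386, 2016.

Winner, K. and Sheldon, D. Probabilistic inference with generating functions for Poisson latent variable models. *NIPS*, 2016.

Winner, K., Bernstein, G., and Sheldon, D. Inference in a partially observed queuing model with applications in ecology. *ICML*, 2015.

Zonneveld, C. Estimating death rates from transect counts. *Ecological Entomology*, 16, 1991.

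## Supplementary Material: The Original Sampler

*Proof that (iii) implies (ii) in Theorem 2.* Put $n=1+\|y\|_\infty$. Here $\lesssim$ hides powers of $Tn$. Let $f(x,\mathbf d)$ depend on a state $x$ and the diagonal $\mathbf d$, and let $\bar f(x)$ be its average over $\mathbf d$. Let $\tilde{\mathcal E}$ be the analogue of $\mathcal E$ for the original sampler. We have
$$\operatorname{Var}f=\mathbb E(f-\bar f)^2+\operatorname{Var}_\pi\bar f,$$
and the first term is at most $\tilde{\mathcal E}$ by Efron–Stein.

A line has at most $n$ states and carries a log-concave law $p$. By Cauchy–Schwarz and unimodality, the variance of $\bar f$ on it is at most $n^2\sum_\delta\min\{p(\delta),p(\delta+1)\}(\bar f(\delta+1)-\bar f(\delta))^2$. Part (i) therefore gives
$$\operatorname{Var}_\pi\bar f\lesssim\sum_{z,x}\min\{\pi(x),\pi(x+z)\}\,(\bar f(x)-\bar f(x+z))^2.\tag{8}$$

Lift a cycle move to $(x,\mathbf d)\to(x+z,\mathbf d)$. Lift a split at $j$ to $(x,\mathbf d+\mathbf e_j)\to(x+z,\mathbf d)$. Let $c(\mathbf d)$ be the smaller stationary probability of the two lifted endpoints. We claim that
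$$\sum_{\mathbf d}c(\mathbf d)\gtrsim\min\{\pi(x),\pi(x+z)\}.$$
For a cycle move the two sides are equal. For a split, put $\omega=w(j,j)=\lambda_jg(0)$. Since $d_j\le2\omega$ with probability at least $1/2$,
$$\sum_{\mathbf d}c(\mathbf d)=\mathbb E\min\Big\{\frac{\omega\,\pi(x)}{d_j+1},\,\pi(x+z)\Big\}\ge\frac16\min\{\pi(x),\,\omega\pi(x),\,\pi(x+z)\}.$$
Condition (iii) gives $w(i,j)w(j,k)/w(i,k)\le T^{O(1)}\omega$. Hence $\pi(x+z)\lesssim\omega\pi(x)$, which proves the claim.

In (8), replace each minimum by $\sum_{\mathbf d}c(\mathbf d)$. Write the difference of $\bar f$ as the difference of $f$ across the lifted move, plus two values of $\pm(f-\bar f)$. The lifted endpoints share a line of the original sampler, so the argument for (1) bounds the total by $\lesssim\tilde{\mathcal E}+\mathbb E(f-\bar f)^2$. Thus $\operatorname{Var}f\lesssim\tilde{\mathcal E}$. □
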